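# Mixed Precision Training of Neural ODEs Below the Unit Roundoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision solvers for neural ODEs evaluate the network and store the trajectory in low precision, and accumulate in high precision. Celledoni, Owren, Ruthotto, and Yang bounded the resulting errors in the state, adjoint, and gradient by $O(u_L)+O(u_H/h)$, where $u_L$ and $u_H$ are the two unit roundoffs and $h$ is the step size. We show that neither term is inherent. We keep the low-precision products and storage, feed the error of every conversion into the same conversion in the next $r$ steps, and compensate the accumulators. For smooth networks, the terminal state and the gradients then satisfy the deterministic error bound
$$O(h^r u_L+u_L^2+u_H).$$
On a uniform grid this takes $r-1$ high-precision steps per pass. On a graded grid it takes none. In particular, every explicit Runge–Kutta method can retain its order with `float16` network evaluations until the error reaches the order of the `float32` unit roundoff. A matching lower bound shows that, on a uniform grid with $r-1$ prescribed high-precision steps, no choice of rounded values does better.

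## 1. Introduction

Much of the speed of current deep learning hardware comes from matrix products with low-precision operands. Mixed precision training uses these products for the expensive parts of a network and reserves high precision for sensitive operations such as accumulation [18]. Neural ordinary differential equations (neural ODEs) are a natural target, because one gradient requires many evaluations of the same network and the storage of a trajectory.

Celledoni, Owren, Ruthotto, and Yang [7] developed such a scheme for explicit one-step methods and their discrete adjoints. Their main theorem bounds the roundoff errors in the state, adjoint, and gradient by
$$O(u_L)+O(u_H/h). \tag{1.1}$$
The second term can be removed by classical compensation techniques [2, 14, 19]. The first is attained, however small the step size, and it is usually regarded as the accuracy limit of a solver whose right-hand side is evaluated in low precision [2, 9].

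This limit comes from rounding each step without regard to the others. Successive steps perform the same conversions on nearby data, so an error made in one step can be cancelled in the following ones. We prove that this cancellation survives the nonlinear layers, the Runge–Kutta stages, the storage of the trajectory, and backpropagation. Our contributions are the following.

1. **Error bound.** For each $r\ge1$, we give a scheme whose terminal state, input gradient, and weight gradient have error $O(h^ru_L+u_L^2+u_H)$. All intermediate states and adjoints have error $O(hu_L+u_L^2+u_H)$.

2. **Order preservation.** An explicit Runge–Kutta method of order $p$ attains total error $O(h^p+u_L^2+u_H)$ in the terminal state and the gradients. On a graded grid, no network evaluation in high precision is needed. On a uniform grid, RK4 needs one high-precision step per pass.

3. **Optimality.** On a uniform grid with $r-1$ prescribed high-precision steps, every rounding rule has worst-case error $\Omega(h^ru_L+u_L^2)$. This includes randomized rules and rules that know the exact solution.

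Section 2 introduces the model and reviews related work. Section 3 describes the scheme, Section 4 proves the upper bounds, and Section 5 proves the lower bounds. Section 6 discusses limitations.

## 2. Background

**Notation.** We use the infinity norm and mark computed quantities with a tilde. The symbol $\mathrm{fl}$ denotes evaluation in high precision, and $Q$ denotes rounding to low precision. For a sequence $z$, we write $\Delta z_i=z_{i+1}-z_i$ and $\Delta_-z_i=z_i-z_{i-1}$.

**Neural ODEs.** Consider $y'=f(t,y,\theta)$, $y(0)=x$, on a grid $0=t_0<\dots<t_N=T$. Put $h_i=t_{i+1}-t_i$, $h=T/N$, and $w_i=(t_i,h_i,\theta)$. An explicit one-step method computes
$$y_0=x,\qquad y_{i+1}=y_i+h_i\Phi(y_i,w_i). \tag{2.1}$$
The loss is $C(y_N)$; a running cost can be included as another state component. Starting from $a_N=\nabla C(y_N)$ and $g_N=0$, backpropagation computes
$$(a_i,g_i)=(a_{i+1},g_{i+1})+h_i\Psi(a_{i+1},y_i,w_i), \tag{2.2}$$
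where $\Psi(a,y,w)=(D_y\Phi(y,w)^\top a,\;D_\theta\Phi(y,w)^\top a)$. Then $a_0$ and $g:=g_0$ are the gradients of the loss with respect to $x$ and $\theta$.

**Mixed precision programs.** A *program* is a finite list of nodes. Each node is an input, an *operation* applied to earlier nodes, or a *cast* of an earlier node. In exact arithmetic a cast is the identity. In finite precision a cast returns a low-precision array, while operations commit only high-precision errors.

For example, a tensor core product consists of two casts, a bilinear operation accumulated in high precision, and possibly a cast of the result [5]. Any other low-precision calculation is represented by operations followed by casts. We fix a forward program for $\Phi$, which includes all stages of the method, and a backward program for $\Psi$, which includes any recomputation. Casts may occur anywhere in either program.

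**Mixed precision time integration.** The scheme of [7] rounds to nearest and accumulates (2.1) and (2.2) by ordinary high-precision addition. Al Sayed Ali et al. [1] also obtain an $O(u_L)$ state error for explicit methods with low-precision stages. Barad [2] suppresses the accumulation error with a two-word state, which leaves the error from the right-hand side as a floor.

Grant [11] and Croci and Rosilho de Souza [9] avoid this floor by using high-precision evaluations in every step. Stochastic rounding has been analyzed for time stepping in [8] and for neural networks in [4]. It averages the errors, but in general only at the rate $h^{1/2}$; see Example 3.3.

**Error feedback.** Our rounding rule is the standard $r$th-order sigma–delta quantizer; see [10] for the theory of such quantizers and [13] for error feedback inside linear digital filters. For finite sequences, boundary terms can destroy the higher-order accuracy [3]. They can be removed by weights that vanish smoothly at the end of the sequence [6, 16]. Our graded grids adapt that idea.

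First-order feedback has also been used in dynamical systems and networks. It underlies sum-up rounding of controls [21] and the quantization of activations over time [20, 23]. The closest recent works are those of Soltanalian [22] and of Patel and Soltanalian [17]. They apply it to quantized increments of residual networks, and the latter expresses the error through the variation of the adjoint. For $r=1$, the linear part of our argument uses the same summation by parts. What we add is an analysis of arbitrary order that covers all casts inside a nonlinear solver and its backward pass, together with a matching lower bound.

## 3. Mixed Precision Training with Error Feedback

Fix $r\ge1$. Every cast node keeps its own last $r$ residuals from one time step to the next. Some steps may be declared *exempt*. In an exempt step the casts return high-precision arrays, so that step runs in high precision.

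**Algorithm 3.1 (Cast with feedback).** Number the steps of a pass in their order of execution, and set $e_i=0$ for $i<0$. Given the argument $v_i$ in step $i$:

1. Compute $s_i=\mathrm{fl}\big(v_i+\sum_{k=1}^r(-1)^k\binom rk e_{i-k}\big)$.
2. In an ordinary step, set $\hat v_i=Q(s_i)$ and $e_i=\mathrm{fl}(\hat v_i-s_i)$.
3. In an exempt step, set $e_i=e_{i-1}$ and $\hat v_i=\mathrm{fl}(s_i+e_i)$.
4. Return $\hat v_i$.

Errors made near the end of a pass cannot be cancelled by later steps. We treat them in either of two ways. In both, $t_i=\gamma(ih)$.

- **(U) Uniform grid.** Take $\gamma(s)=s$, and exempt the last $r-1$ steps of each pass.
- **(G) Graded grid.** Take $\gamma(s)=Ts^r/(s^r+(T-s)^r)$, and exempt no step.

For $r=1$ the two choices coincide.

For accumulation we use the classical transformation TwoSum [15, §4.2.2]. In binary arithmetic with rounding to nearest and no overflow, it maps floating point numbers $\alpha,\beta$ to floating point numbers $s,c$ with $s=\mathrm{fl}(\alpha+\beta)$ and $s+c=\alpha+\beta$. Define, componentwise,
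$$\mathrm{Acc}_i(\xi,c,d)=\mathrm{TwoSum}\big(\xi,\ \mathrm{fl}(\mathrm{fl}(\tilde h_id)+c)\big).$$

**Algorithm 3.2 (Forward and backward pass).** All casts use Algorithm 3.1.

1. Set $\tilde y_0=x$ and $c=0$. For $i=0,\dots,N-1$:
   - cast $\tilde y_i$ and store the result $\hat y_i$;
   - run the forward program at $(\tilde y_i,\tilde w_i)$ to obtain $d$;
   - set $(\tilde y_{i+1},c)\leftarrow\mathrm{Acc}_i(\tilde y_i,c,d)$.
2. Evaluate $\tilde a_N=\mathrm{fl}(\nabla C(\tilde y_N))$, and set $\tilde g_N=0$ and $c=0$.
3. For $i=N-1,\dots,0$:
   - run the backward program at $(\tilde a_{i+1},\hat y_i,\tilde w_i)$ to obtain $d$;
   - set $((\tilde a_i,\tilde g_i),c)\leftarrow\mathrm{Acc}_i((\tilde a_{i+1},\tilde g_{i+1}),c,d)$.
4. Return $\tilde y_N$, $\tilde a_0$, and $\tilde g=\tilde g_0$.

An ordinary step performs as many low-precision products as it would without feedback, and the trajectory is still stored in low precision, apart from exempt steps. Each cast needs $O(r)$ additional elementwise operations and $r$ residual arrays. This extra memory is independent of $N$. The weights are cast anew in every step.

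**Example 3.3.** The low-precision numbers in $[1,2]$ have spacing $\delta=2u_L$. Apply forward Euler on a uniform grid of $[0,1]$ to $y'=\theta$, where $\theta=\frac32+\frac\delta3$ is cast in each step. Neglect high-precision errors.

Rounding to nearest gives the terminal error $\delta/3$ for every $N$. Independent stochastic rounding gives the root mean square error $\delta\sqrt{2h}/3$. Algorithm 3.1 with $r=1$ returns $\frac32,\ \frac32+\delta,\ \frac32$ periodically, and its error never exceeds $h\delta/3$.

## 4. Roundoff Error Analysis

We compare Algorithm 3.2 with (2.1) and (2.2) in exact arithmetic on the same grid.

**Assumption 4.1.**

1. **Smoothness and boundedness.** The operations of both programs are of class $C^{r+1}$, and the cost $C$ is twice continuously differentiable. The weights and exact states satisfy $\|\theta\|,\|y_i\|\le R$.

2. **Low precision.** We have $\|Q(v)-v\|\le u_L(1+\|v\|)$, and low-precision numbers are representable in high precision.

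3. **High precision.** Arithmetic is binary with rounding to nearest and without overflow or underflow. On arguments of norm at most $\rho$, each operation and $\nabla C$ are evaluated with error at most $M(\rho)u_H$. The data $x,\theta$ are representable, and $t_i,h_i$ are supplied with relative error at most $u_H$.

The first item allows, for example, tanh, softplus, GELU, attention, and regularized normalization layers. The second allows gradual underflow in the low-precision format. Put
$$\varepsilon_k=h^ku_L+u_L^2+u_H.$$

**Theorem 4.2 (Main result).** *Let $r\ge1$, use (U) or (G), and let Assumption 4.1 hold. There are $K,u_0>0$, depending only on $r,T,R,M,C$ and the two programs, with the following property. If $u_H\le u_L\le u_0$ and $r\le N\le1/u_H$, then Algorithm 3.2 satisfies:*

1. *State: $\|\tilde y_N-y_N\|\le K\varepsilon_r$, and $\|\tilde y_i-y_i\|\le K\varepsilon_1$ for all $i$.*
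2. *Adjoint: $\|\tilde a_0-a_0\|\le K\varepsilon_r$, and $\|\tilde a_i-a_i\|\le K\varepsilon_1$ for all $i$.*
3. *Gradient: $\|\tilde g-g\|\le K\varepsilon_r$.*

The restriction $N\le1/u_H$ excludes only step sizes for which (1.1) is at least of order one. The theorem in [7] concerns componentwise relative errors and assumes bounds on quotients by the components of the states and adjoints. We need no such assumption. For any component bounded away from zero, division gives a relative bound of the same order.

In other respects we assume more than [7]: access to the casts, more derivatives, and high precision for $x$ and $\nabla C$, each of which is used only once. Remark 5.2 explains why the first two cannot simply be dropped.

**Corollary 4.3 (Order preservation).** *In Theorem 4.2, let $\Phi$ define an explicit Runge–Kutta method of order $p$, and let $r=\lceil p/2\rceil$. Suppose that $f\in C^{p+1}$ and that the ODE has a solution on $[0,T]$. Then $\tilde y_N$, $\tilde a_0$, and $\tilde g$ approximate $y(T)$, $\nabla_xC(y(T))$, and $\nabla_\theta C(y(T))$ with error $O(h^p+u_L^2+u_H)$.*

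For `float16` and `float32`, we have $u_L^2=2^{-22}=4u_H$, so the total error is $O(h^p+u_H)$. For `bfloat16`, the limiting term drops from $2^{-8}$ to $2^{-16}$.

In the proofs, constants in $O(\cdot)$ depend only on the quantities listed in the theorem, and we decrease $u_0$ finitely many times. Note that $\varepsilon_r=O(\varepsilon_1)$ and $\varepsilon_1=O(u_L)$.

For a sequence of vectors or matrices $z=(z_i)_{i=0}^{N-1}$, define
$$|z|_k=\max_{0\le j\le k}\ \max_{0\le i\le N-1-j}h^{-j}\|\Delta^jz_i\|.$$
We call $z$ *regular* if $|z|_r=O(1)$. Reversing a sequence does not change $|z|_k$. Since $\gamma$ is smooth, the sequences $(w_i)$ and $\omega_i:=h_i/h$ are regular.

The lemmas below apply to either pass, with the steps and step sizes numbered in order of execution. In case (G), both $\gamma(s)$ and $T-\gamma(T-s)$ are $O(s^r)$. Thus, in either pass and either case,
$$\omega\text{ is regular, and the last }r-1\text{ steps are all exempt or all of length }O(h^r). \tag{4.1}$$

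**Lemma 4.4 (Regular sequences).**

1. *If $k\le r$, $|z|_k=O(1)$, and $F$ is a fixed $C^k$ map, then $|(F(z_i))_i|_k=O(1)$.*
2. *If $\xi_{i+1}=\xi_i+h_iG(\xi_i,w_i)$, where $G\in C^r$, $w$ is any regular sequence, and $\xi_i=O(1)$, then $\xi$ is regular.*

*Proof.* For $j\le k$, the polynomial
$$\pi(\tau)=\sum_{l=0}^j\frac{\Delta^lz_i}{l!\,h^l}\prod_{m=0}^{l-1}(\tau-mh)$$
interpolates $z_i,\dots,z_{i+j}$ at $0,\dots,jh$. On $[0,jh]$, it and its derivatives are $O(1)$. The quotient $h^{-j}\Delta^jF(z_i)$ is an average of $(F\circ\pi)^{(j)}$ over this interval, so it is $O(1)$.

For the second claim, we have $h^{-1}\Delta\xi_i=\omega_iG(\xi_i,w_i)$. By the first claim, $|\xi|_k=O(1)$ implies $|\xi|_{k+1}=O(1)$ for $k<r$. Induction from $k=0$ completes the proof. ∎

In particular, products of regular sequences are regular. Rounding errors are not regular, but their weighted sums are small. We call $z$ *balanced* if
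$$\max_i\|z_i\|=O(u_L), \tag{B1}$$
$$\max_{n\le N}\Big\|\sum_{i<n}h_iz_i\Big\|=O(\varepsilon_1), \tag{B2}$$
$$\sup_{|\varphi|_r\le1}\Big|\sum_{i<N}h_i\varphi_i^\top z_i\Big|=O(\varepsilon_r). \tag{B3}$$

**Lemma 4.5 (Balanced sequences).** *Every sequence of size $O(u_L^2+u_H)$ is balanced. Adding or stacking two balanced sequences gives a balanced sequence. If $z$ is balanced and $A$ is a regular sequence of matrices, then $(A_iz_i)$ is balanced. The reversal of a balanced sequence is balanced for the reversed step sizes.*

*Proof.* The first two claims are immediate, as is (B1) for $(A_iz_i)$. Property (B3) holds for this sequence because $(A_i^\top\varphi_i)$ is regular. For (B2), put $Z_n=\sum_{i<n}h_iz_i$. Then
$$\sum_{i<n}h_iA_iz_i=A_{n-1}Z_n-\sum_{i=1}^{n-1}(A_i-A_{i-1})Z_i=O(\varepsilon_1),$$
since $A_i-A_{i-1}=O(h)$. Reversal preserves (B1) and (B3), and it replaces the partial sums in (B2) by $Z_N-Z_{N-n}$. ∎

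**Lemma 4.6 (Cast error).** *If the arguments of a cast satisfy $v_i=O(1)$ for $i\le n$, then $\hat v_i-v_i=O(u_L)$ for $i\le n$, uniformly in $n$. If this holds with $n=N-1$, then $\hat v-v$ is balanced.*

No regularity of $v$ is required. This matters because $v$ contains the errors of earlier casts.

*Proof.* Let $\|v_i\|\le\rho$. If all earlier residuals have norm at most $2^{-r}$, then $s_i$ is computed with error $O(u_H)$, and $\|s_i\|\le\rho+2$ for small $u_0$. An ordinary step therefore gives $\|e_i\|\le2(\rho+3)u_L$, which is at most $2^{-r}$ for small $u_0$. An exempt step repeats the previous residual. By induction, $e_i=O(u_L)$.

In both kinds of step, $\hat v_i=s_i+e_i+O(u_H)$. Hence
$$\hat v_i-v_i=\Delta_-^re_i+O(u_H).$$
This proves the first claim and (B1). It remains to verify (B2) and (B3) for $\Delta_-^re$.

With $\eta=\Delta_-^{r-1}e$, we have
$$\sum_{i<n}h_i\Delta_-^re_i=h_{n-1}\eta_{n-1}-\sum_{i<n-1}(\Delta h_i)\eta_i=O(hu_L),$$
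because $\Delta h_i=O(h^2)$. This is (B2).

For (B3), put $m=N-r$ and $e_i'=e_{\min(i,m)}$. In case (U), $e'=e$. In case (G), $\Delta_-^r(e-e')$ is $O(u_L)$ and is supported on the last $r-1$ steps. By (4.1), replacing $e$ by $e'$ therefore changes the sum in (B3) by $O(h^ru_L)$.

Let $|\varphi|_r\le1$, so that $\psi_i=\omega_i\varphi_i$ is regular. The sequence $\Delta_-e'$ vanishes outside $\{0,\dots,m\}$, and $m+r-1=N-1$. Hence the first $r-1$ summations by parts produce no boundary terms, and one more gives
$$
\begin{aligned}
(-1)^{r-1}\sum_{i=0}^{N-1}h_i\varphi_i^\top\Delta_-^re_i'
&=h\sum_{i=0}^{m}(\Delta^{r-1}\psi_i)^\top(e_i-e_{i-1})\\
&=h(\Delta^{r-1}\psi_m)^\top e_m-h\sum_{i=0}^{m-1}(\Delta^r\psi_i)^\top e_i.
\end{aligned}
$$
Both terms are $O(h^ru_L)$. ∎

The next lemma is the usual estimate for compensated summation. We include a proof for our form of the update.

**Lemma 4.7 (Accumulation error).** *Let $(\tilde\xi_{i+1},c_{i+1})=\mathrm{Acc}_i(\tilde\xi_i,c_i,d_i)$ with $c_0=0$. If $\tilde\xi_0=O(1)$ and $d_i=O(1)$ for $i<n\le N$, then*
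$$\tilde\xi_n=\tilde\xi_0+\sum_{i<n}h_id_i+O(u_H).$$

*Proof.* Put $X_i=\tilde\xi_i+c_i$. Then $\tilde\xi_i$ is the rounded value of $X_i$, so $\|c_i\|\le u_H\|X_i\|$. Since TwoSum is exact, only the step size, the product, and the inner addition contribute errors. Thus, for $u_H\le\frac14$,
$$\|X_{i+1}-X_i-h_id_i\|\le4u_Hh_i\|d_i\|+u_H^2\|X_i\|.$$
Since $Nu_H^2\le u_H$, Gronwall's inequality gives $X_i=O(1)$ for $i\le n$. Summing the displayed errors proves the claim. ∎

**Lemma 4.8 (Error of one pass).** *Let $\xi_{i+1}=\xi_i+h_iG(\xi_i,w_i)$ with $\xi_i=O(1)$ and $w$ regular. Suppose that $G$ is given by a fixed program whose operations satisfy Assumption 4.1. Compute $\tilde\xi$ by running this program at $(\tilde\xi_i,\tilde w_i)$ with Algorithm 3.1 and accumulating its outputs $d_i$ as in Lemma 4.7.*

*If $\tilde\xi_0-\xi_0=O(\varepsilon_r)$ and $\tilde w-w$ is balanced, then $E_i=\tilde\xi_i-\xi_i$ satisfies*
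$$\max_{i\le N}\|E_i\|=O(\varepsilon_1),\qquad \|E_N\|=O(\varepsilon_r),$$
*and $(E_i)_{i<N}$ is balanced.*

*Proof. Step 1: all errors are $O(u_L)$.* Suppose that $\|E_i\|\le1$ for $i\le n$, which holds for $n=0$ if $u_0$ is small. We claim that, in each step $i\le n$, the error at every node is $O(\|E_i\|+u_L)$, with constants independent of $n$.

This holds at the inputs, and we proceed through the nodes in order. The exact node values are bounded, so the claim for earlier nodes bounds the computed arguments of the next node. At an operation, the claim then follows from local Lipschitz continuity and Assumption 4.1. At a cast, it follows from the first part of Lemma 4.6.

In particular, the outputs $d_i$ are bounded for $i\le n$. Lemma 4.7 gives
$$\|E_j\|\le K_1u_L+K_1\sum_{i<j}h_i\|E_i\|,\qquad j\le n+1,$$
with $K_1$ independent of $n$. Hence $\|E_j\|\le K_1\exp(K_1T)u_L$, which is at most one for small $u_0$. By induction on $n$, all state and node errors are $O(u_L)$.

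*Step 2: linearization.* By Lemma 4.4, the exact values at each node form a regular sequence. We claim that the error at each node has the form
$$J_iE_i+z_i,\qquad J\text{ regular},\quad z\text{ balanced}. \tag{4.2}$$
This holds at the inputs. A cast adds a balanced sequence, by Lemma 4.6. For an operation $F$ with exact arguments $v_i$ and computed arguments $\tilde v_i$, Taylor's theorem and Step 1 give
$$\tilde F(\tilde v_i)-F(v_i)=DF(v_i)(\tilde v_i-v_i)+O(u_L^2+u_H).$$
The sequence $DF(v_i)$ is regular because $DF\in C^r$. Lemma 4.5 therefore shows that the form (4.2) is preserved. At the output node we obtain
$$d_i-G(\xi_i,w_i)=A_iE_i+z_i$$
with $A$ regular and $z$ balanced.

Put $D_n=\tilde\xi_0+\sum_{i<n}h_id_i-\xi_n$. Lemma 4.7 gives $E_n=D_n+O(u_H)$. After absorbing $A_i(E_i-D_i)$ into $z_i$, we have
$$D_{i+1}=(I+h_iA_i)D_i+h_iz_i,\qquad D_0=O(\varepsilon_r), \tag{4.3}$$
where $z$ is still balanced.

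*Step 3: propagation.* Summing (4.3) and using (B2) gives
$$\|D_n\|\le O(\varepsilon_1)+O(1)\sum_{i<n}h_i\|D_i\|.$$
By Gronwall's inequality, $D_n=O(\varepsilon_1)$ for all $n$. This also proves (B1) and (B2) for $D$.

Now take a vector $b$ with $\|b\|\le1$ and a sequence $\varphi$ with $|\varphi|_r\le1$. Define
$$\lambda_N=b,\qquad\lambda_i=(I+h_iA_i^\top)\lambda_{i+1}+h_i\varphi_i.$$
Gronwall's inequality bounds $\lambda$. Lemma 4.4, applied in reverse order with inputs $(A_i,\varphi_i)$, shows that $(\lambda_{i+1})_{i<N}$ is regular, uniformly in $b$ and $\varphi$. Multiplying (4.3) by $\lambda_{i+1}^\top$ and summing, we get
$$b^\top D_N+\sum_{i<N}h_i\varphi_i^\top D_i=\lambda_0^\top D_0+\sum_{i<N}h_i\lambda_{i+1}^\top z_i=O(\varepsilon_r),$$
where the last estimate uses (B3) for $z$. Taking $\varphi=0$ bounds $D_N$, and taking $b=0$ proves (B3) for $D$. Since $E-D=O(u_H)$, the lemma follows. ∎

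We now apply this lemma once to each pass.

*Proof of Theorem 4.2.* In the forward pass, the initial error is zero, and $\tilde w-w=O(u_H)$ is balanced. Lemma 4.8 proves item 1 and shows that $(\tilde y_i-y_i)_{i<N}$ is balanced. By Lemma 4.6, the error of the stored trajectory,
$$\hat y-y=(\hat y-\tilde y)+(\tilde y-y),$$
is balanced as well.

In the backward pass, the state is $(a,g)$, and the inputs are the pairs $(y_i,w_i)$ in reverse order. These inputs are regular by Lemma 4.4, and their errors are balanced by Lemma 4.5. The derivatives of $\Phi$ are bounded along the exact trajectory, so (2.2) and Gronwall's inequality bound the exact $a_i$ and $g_i$. Finally,
$$\tilde a_N-a_N=O(\|\tilde y_N-y_N\|+u_H)=O(\varepsilon_r),\qquad\tilde g_N=g_N.$$
Lemma 4.8 now gives items 2 and 3. ∎

*Proof of Corollary 4.3.* A Runge–Kutta method of order $p$, applied to an ODE with a $C^p$ right-hand side, has global error $O((\max_ih_i)^p)$ [12, §II.3]. Here this is $O(h^p)$.

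Differentiating the stage equations shows that the derivatives of $y_N$ with respect to $(x,\theta)$ result from applying the same method to the ODE together with its variational equation. That system has a $C^p$ right-hand side. By the chain rule, $y_N$, $a_0$, and $g$ all have discretization error $O(h^p)$. Add the bounds of Theorem 4.2 and use
$$2h^ru_L\le h^{2r}+u_L^2=O(h^p)+u_L^2.\qquad∎$$

## 5. Lower Bounds

We show that the low-precision terms in Theorem 4.2 are optimal in case (U). The term $u_H$ is unavoidable because the outputs are high-precision numbers, so in this section we take high-precision arithmetic to be exact. The low-precision format is binary, and its numbers in $[1,2]$ are the multiples of $\delta=2u_L$.

Fix $q\ge0$. For a state $y=(y^0,\dots,y^{q+1})$ with $y(0)=0$, consider
$$y'=(v,\ y^0,\dots,y^{q-1},\ v^2)+b,\qquad v=\mathrm{cast}(\vartheta(t)),\qquad\vartheta(t)=\sum_{k=0}^q\theta_kt^k. \tag{5.1}$$
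The weights are the coefficients $\theta_k$ and the bias $b$, which we evaluate at $b=0$. Let $T=1$ and $C(y)=\frac12\|y\|_2^2$, and use forward Euler with $h=1/N$.

The forward program has only the displayed cast. The adjoint and the bias gradient require only shifts and accumulations, and the backward program computes them without casts. For bounded weights, these problems satisfy the smoothness and boundedness assumptions uniformly.

**Theorem 5.1 (Optimality).** *For each $q\ge0$ there is $c_q>0$ with the following property. Let $N\ge q+1$ and $u_L\le\frac14(3q+1)^{-2q}$, and let $S$ be any set of $q$ steps. Allow the cast in (5.1) to return arbitrary real numbers in the steps of $S$ and arbitrary low-precision numbers in all other steps.*

1. *There are weights with $|\theta_k|\le2^{q+1}$ for which every such choice satisfies*
$$\min\{\|\tilde y_N-y_N\|,\ \|\tilde a_0-a_0\|,\ \|\tilde g-g\|\}\ge c_q(h^{q+1}u_L+u_L^2).$$
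2. *There are weights with the same bound for which every such choice satisfies*
$$\max_i\|\tilde y_i-y_i\|\ge c_q(hu_L+u_L^2).$$

With $q=r-1$, this matches Theorem 4.2. On a uniform grid, each high-precision step is thus worth exactly one power of $h$ in the worst case.

*Proof.* Let $v_i$ be the output of the cast in step $i$. Put $z_i=v_i-\vartheta(t_i)$ and $E=\tilde y_N-y_N$. Solving the error recursion gives
$$E^k=h^{k+1}\sum_{i<N}\binom{N-1-i}{k}z_i\quad(0\le k\le q),\qquad E^{q+1}=h\sum_{i<N}\big(2\vartheta(t_i)z_i+z_i^2\big).$$

Let $P(t)=\prod_{s\in S}(t-sh)$. Then $P(t_i)=h^qn_i$, where the integers $n_i=\prod_{s\in S}(i-s)$ vanish on $S$. On $[0,1]$ we have $|P|\le1$ and $|P^{(k)}|\le q!$. Newton interpolation at $t_{N-1},\dots,t_{N-1-q}$ gives
$$P(t_i)=\sum_{k=0}^q\mu_kh^k\binom{N-1-i}{k},\qquad|\mu_k|\le q!.$$
With $\kappa=(q+1)!$, it follows that
$$h^{q+1}\Big|\sum_in_iz_i\Big|=\Big|h\sum_iP(t_i)z_i\Big|\le\kappa\|E\|. \tag{5.2}$$

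We take $\vartheta=\alpha+\beta P$ with $\frac32\le\alpha\le\frac74$ and $|\beta|\le\frac14$. Its coefficients are bounded by $2^{q+1}$. The formula for $E^0$ and (5.2) give $|h\sum_i\vartheta(t_i)z_i|\le2\kappa\|E\|$. The formula for $E^{q+1}$ then gives
$$h\sum_iz_i^2\le5\kappa\|E\|. \tag{5.3}$$

*The terms $u_L^2$ and $hu_L$.* Choose $\alpha=\frac32+u_L$ and $\beta=0$. Then $\vartheta$ lies midway between two consecutive low-precision numbers, so $|z_i|\ge u_L$ for $i\notin S$. By (5.3),
$$5\kappa\|E\|\ge\frac{N-q}{N}u_L^2\ge\frac{u_L^2}{q+1}.$$
Moreover, a step $i\notin S$ changes the error in $y^0$ by $hz_i$. That error is therefore at least $hu_L/2$ in modulus before or after the step. This proves item 2.

*The term $h^{q+1}u_L$.* We first check that
$$\Sigma:=h^q\sum_in_i^2\ge(3q+1)^{-2q}.$$
For $q=0$, we have $\Sigma=N$. For $q\ge1$, let $\ell\ge1$ be the largest distance of a step from $S$. Then $N\le q(2\ell+1)\le3q\ell$, so some $|n_i|$ is at least $(N/(3q))^q$. The bound follows.

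Choose $\alpha=\frac32$ and $\beta=u_L/\Sigma\le\frac14$. Since $\frac32\in\delta\mathbb Z$,
$$\sum_in_i\vartheta(t_i)=\tfrac32\sum_in_i+\beta\Sigma\in\tfrac\delta2+\delta\mathbb Z.$$
If $v_i\in[1,2]$ for all $i\notin S$, then $\sum_in_iv_i\in\delta\mathbb Z$. Hence $|\sum_in_iz_i|\ge u_L$, and (5.2) gives $\kappa\|E\|\ge h^{q+1}u_L$. Otherwise some $|z_i|$ is at least $\frac14$, and (5.3) gives $80\kappa\|E\|\ge h\ge h^{q+1}u_L$.

Selecting the weights that correspond to the larger of $u_L^2$ and $h^{q+1}u_L$ proves item 1 for the state.

*The gradients.* Let $A$ be the constant Jacobian of the right-hand side of (5.1) with respect to $y$, and put $B=I+hA^\top$. Then $A^{q+1}=0$ and $\|A^\top\|\le1$. Since $\tilde a_N-a_N=E$, the errors in $a_0$ and in the bias gradient are
$$B^NE\qquad\text{and}\qquad\Big(h\sum_{j=0}^{N-1}B^j\Big)E.$$
Both matrices have the form $I+U$ with $U^{q+1}=0$ and $\|U\|\le2$. Their inverses have norm at most $2^{q+1}$, so both errors are at least $2^{-q-1}\|E\|$. ∎

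**Remark 5.2 (The additional assumptions).** Access to the casts is needed. A routine that is only known to have relative error $O(u_L)$ may return the value $1$ for both $y'=1$ and $y'=1+u_L$. No solver that uses only this routine can guarantee an error of $o(u_L)$.

Bounds on two derivatives, as assumed in [7], are also insufficient. Let
$$\sigma(v)=\Big(\frac{\delta}{2\pi}\Big)^2\sin\frac{2\pi v}{\delta},$$
so that $|\sigma|,|\sigma'|,|\sigma''|\le1$. Apply forward Euler on $[0,1]$ to $y'=\sigma(y)$ with $x=\frac32+u_L$ and $C(y)=y$, and cast only the arguments of $\sigma$ and $\sigma'$. The exact state is constant and $\sigma'(x)=-u_L/\pi$, so $a_0\le1$. At every low-precision number in $[1,2]$, however, $\sigma'=u_L/\pi$. Any rule that returns such numbers gives $\tilde a_0\ge1+u_L/\pi$.

## 6. Discussion

For smooth neural ODEs, the accuracy attainable with low-precision network evaluations is governed by $u_L^2$. Feedback cancels the terms that are linear in the rounding errors, including those from the weights and the stored trajectory. The quadratic terms can have a fixed sign, and Theorem 5.1 shows that no rounding rule removes them. The theorem does not restrict methods that change the program, for example by splitting operands into several words at the cost of more products.

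Our results are theoretical, and we have not measured an implementation. The scheme needs kernels that expose values before they are rounded to low precision. Updating the residuals and recasting the weights add memory traffic, which may be significant for small batches or few steps. The constants grow with $r$, and $u_0$ shrinks, because feedback can amplify an individual cast error by a factor of $2^r$. Small orders are therefore of most interest, and $r=2$ already suffices for RK4.

The analysis does not cover ReLU activations, where a rounding error can change a derivative by a quantity of order one, or weights that vary arbitrarily between steps. Determining the best attainable gradient error in these cases is a natural next problem.
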